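# How Long Masked Diffusion Takes to Grok: A Sharp Threshold for $k$-Parity with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Mirzasoleiman (2026) split the masked diffusion (MD) loss on $k$-parity into a Signal regime and a Noise regime. They credit the Noise regime with removing grokking, and they tune the mask distribution to make Signal frequent. We determine how far such tuning can go when the features are not learned. Our model is a linear readout on all $D=\binom nk$ monomials of fixed degree $k\ge2$, trained by gradient flow on the cross-entropy MD loss with $N$ samples, where $\log n\ll D/N\ll n^{1/3}$. Let the masking rate be uniform on a fixed window $[t_0,t_1]$ with $0<t_1<1$, and let $\rho=(1-t_1)^k$. The model fits its training set in polynomial time. Its test accuracy stays at $1/2+o(1)$ and then jumps to $1-o(1)$ at time

$$\exp\left((1+o(1))\,\frac{D}{2N}\cdot\frac{\rho}{1-\rho}\right).$$

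Thus every such window groks, and the exponent is proportional to the odds of Signal against Noise at its largest rate. Windows that reach $t=1$ are faster by a superpolynomial factor. The same exponent gives the number of sampled masks at which the Noise term begins to act as a regularizer.

## 1 Introduction

Masked diffusion language models resist overfitting when their training data are repeated (Ni et al., 2025). Huang and Mirzasoleiman (2026) study this effect on $k$-parity. A masked example is in the **Signal regime** if the visible bits determine the target, and in the **Noise regime** otherwise. When Noise targets are independent of the visible bits, their loss penalizes the size of the output. The authors observe that a Transformer trained with this loss learns parity without grokking, and they propose restricting the masking rate to a signal-rich window.

On a finite training set, however, Noise targets are not independent of the visible bits. A model can recognize a training sequence from part of it and recall the label. The Noise term penalizes this only on masks for which recognition fails, and these masks may be very rare. How long must training run before they matter, and how much can the window shorten the wait?

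We answer both questions, with the exact leading constant, for a readout on frozen degree-$k$ monomials. For $\log n\ll\binom nk/N\ll n^{1/3}$ and a fixed window with $0<t_1<1$, the grokking time $\tau^*$ of cross-entropy gradient flow satisfies

$$\log\tau^*=\left(\frac12+o(1)\right)\underbrace{\frac{\binom nk}{N}}_{\text{parameters per sample}}\cdot\underbrace{\frac{(1-t_1)^k}{1-(1-t_1)^k}}_{\text{odds of Signal against Noise}}.$$

In this setting, **our contributions are the following.**

- **A Lower Bound for Every Window That Stops Short of $t=1$.** Test accuracy is at chance throughout a superpolynomial plateau. The MD objective therefore does not by itself remove grokking.
- **A Matching Upper Bound.** Just after the threshold, test accuracy is $1-o(1)$, without weight decay. The main step constructs rare masks that defeat every memorizing readout.
- **The Best Fixed Window.** The exponent depends on the window only through $t_1$, and it decreases to zero as $t_1\to1$. The untuned distribution $U[0,1]$ is superpolynomially faster than the signal-optimal rate $1/(k+1)$.
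- **A Threshold for Sampled Masks.** With fewer masks than the threshold, SGD fails for every choice of step sizes. With more, every optimizer that minimizes the sampled loss eventually recovers the parity.

## 2 Related Work

**Masking as Regularization.** Our starting point is the decomposition of Huang and Mirzasoleiman (2026). Their theory concerns identifiability and the loss landscape, and gives no bound on test error along training. Z. Xu et al. (2026) prove that masking reduces reliance on a memorizable input component in a toy data model. Wager et al. (2013) analyze input dropout as a regularizer for generalized linear models. Without masking, dimension arguments obstruct learning parities with fixed features (Daniely and Malach, 2020; Kamath et al., 2020).

**Grokking.** The phenomenon was named by Power et al. (2022). Lyu et al. (2024) and M. Xu et al. (2026) prove delayed transitions driven by weight decay. The closest mechanism to ours is that of Beck et al. (2025). They study logistic regression with one clean signal coordinate and Gaussian noise coordinates. Building on Soudry et al. (2018) and Ji and Telgarsky (2019), they show that the model generalizes perfectly in the limit if and only if the noise coordinates are not separable, and that the delay diverges near $D/N=1/2$. The last step of our Theorem 5.1(ii) is their argument. In our setting $D/N\to\infty$, and separability is destroyed by rare masks of a fixed sample. Our task is to find how rare these masks are and to follow the trajectory on both sides of the resulting threshold.

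**Capacity under Augmentation.** Cover (1965) found the capacity of a linear classifier for points. Chung et al. (2018) developed a replica theory for manifolds and point clouds. Rajput et al. (2019) bounded, in terms of the margin, when random spherical perturbations preserve separability. These works suggest that augmentations should count logarithmically. We prove a sharp threshold of this kind for masked polynomial features, whose $\Theta(n^k)$ coordinates are driven by only $n$ mask bits. Our proof uses a product form of Cramér's change of measure, and a moment inequality in the spirit of Dinur et al. (2007).

## 3 Preliminaries

**Notation.** We write $z^A=\prod_{i\in A}z_i$ and $r_\pm=\max(\pm r,0)$. The letter $T$ always denotes a $k$-subset of $[n]$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Logarithms are natural. Limits are taken as $n\to\infty$, with $k\ge2$ and the window fixed. Constants $c,C>0$ may depend on all fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

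### 3.1 Parity

**Definition 3.1 (Parity Data).** Fix a secret $k$-set $S\subset[n]$. The inputs $x_1,\dots,x_N$ are independent and uniform on $\{\pm1\}^n$, with labels $y_a=x_a^S$. Put $D=\binom nk$ and $q=D/N$.

Throughout the paper we assume

$$q/\log n\to\infty,\qquad q=o(n^{1/3}).\tag{1}$$

In particular, every polynomial in $n$ is $e^{o(q)}$.

### 3.2 Frozen-Feature Model

**Definition 3.2 (Readout).** Masked bits are represented by $0$. The logit for the label is

$$f_\theta(z)=\sum_T\theta_Tz^T,\qquad z\in\{-1,0,1\}^n.$$

We write $\theta=se_S+w$ with $w_S=0$. The letter $w$ always denotes a vector orthogonal to $e_S$.

This is the smallest linear space containing all $k$-parities. Each position of the sequence $(x,y)$ has its own readout, so the MD loss separates over positions and only the label readout affects evaluation. This differs from the reduced network of Huang and Mirzasoleiman, which has one output for all positions and a trainable hidden layer.

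### 3.3 Masked Diffusion Loss

**Definition 3.3 (Masked Examples).** Under $P_t$, the index $a$ is uniform on $[N]$, and each input position lies in the visible set $V$ independently with probability $1-t$. Under $P$, we first draw $t\sim U[t_0,t_1]$. We allow any $0\le t_0\le t_1\le1$ with $t_0<1$ and $t_1>0$. The signed features and the margin are

$$u(a,V)_T=y_ax_a^T\,\mathbf 1\{T\subseteq V\},\qquad m_\theta(a,V)=\langle\theta,u(a,V)\rangle.$$

An example is **Signal** if $S\subseteq V$, and **Noise** otherwise.

The label is masked with probability $t$, which cancels the weight $1/t$ in the MD objective. The cross-entropy loss of the label readout is therefore

$$L(\theta)=\mathbb E_P\,\ell(m_\theta),\qquad \ell(m)=\log(1+e^{-m}).$$

We study the gradient flow $\dot\theta_\tau=-\nabla L(\theta_\tau)$ from $\theta_0=0$. Define

$$\rho_t=(1-t)^k,\qquad\Gamma_t=\frac q2\cdot\frac{\rho_t}{1-\rho_t},\qquad\rho=\rho_{t_1},\qquad\Gamma=\Gamma_{t_1}.$$

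Here $\rho_t$ is the probability of Signal at rate $t$, given that the label is masked.

### 3.4 Evaluation

At evaluation all input bits are visible. The test accuracy is $\mathrm{Acc}(\theta)=\Pr_x[x^Sf_\theta(x)>0]$. The test margin $x^Sf_\theta(x)$ has mean $s$ and variance $\|w\|^2$.

## 4 Understanding the Grokking Time through Rare Masks

We first state the threshold. We then give the three estimates behind it and derive the best window.

### 4.1 The Sharp Threshold

**Theorem 4.1 (Grokking Time).** *Assume (1) and fix $\varepsilon>0$. The following hold w.h.p.*

*(i) **Fitting.** If $t_1<1$, then $y_af_{\theta_\tau}(x_a)>0$ for all $a\in[N]$ and all $\tau\ge Cn^k$.*

*(ii) **Plateau.** If $t_1<1$, then $\mathrm{Acc}(\theta_\tau)=1/2+o(1)$, uniformly over $0<\tau\le e^{\Gamma-\varepsilon q}$.*

*(iii) **Generalization.** For every $t_1\le1$, we have $\mathrm{Acc}(\theta_\tau)=1-o(1)$, uniformly over $\tau\ge e^{\Gamma+\varepsilon q}$.*

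The proof is in Appendix E. Rescaling the loss or the whole feature vector by a polynomial in $n$ does not move the threshold.

### 4.2 Memorization under Masking

The natural memorizing readout is the empirical correlation vector

$$\mu_T=\frac1N\sum_ay_ax_a^T.$$

At rate $t$, its margin has mean about $\rho_tq$ and variance about $\rho_t(1-\rho_t)q$. A Gaussian with these parameters is negative with probability about $e^{-\Gamma_t}$. The first estimate confirms this as an upper bound.

**Proposition 4.2 (Few Masks Expose the Memorizer).** *Let $t_1<1$ and fix $\beta\in(0,1]$. W.h.p.,*

$$P\big[m_\mu\le(1-\beta)\rho_tq\big]\le e^{-\beta^2\Gamma+o(q)}.$$

See Appendix B for the proof. A trained readout could conceivably do better than $\mu$, by using its $D\gg N$ parameters to give the margin a lighter lower tail. The second estimate rules this out.

**Proposition 4.3 (Hard Masks for Every Readout).** *Fix $t\in[t_0,t_1]\cap(0,1)$ and $\beta\ge0$. W.h.p., for every $w$ there are distributions $Q^{\rm sig}$ on Signal examples and $Q^{\rm noi}$ on Noise examples, both with density at most $e^{\beta^2\Gamma_t+o(q)}$ relative to $P$, such that*

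$$\mathbb E_{Q^{\rm sig}}m_w=(1-\beta)\rho_t\langle w,\mu\rangle+o(\|w\|),$$

$$\mathbb E_{Q^{\rm noi}}m_w\le(1-\beta)\rho_t\langle w,\mu\rangle-2^{-k}\|w\|_\infty+o(\|w\|).$$

*The error terms are uniform in $w$.*

See Appendix C for the proof. Removing a fraction $\beta$ of the mean margin costs a factor $e^{\beta^2\Gamma_t}$ in probability, whatever the readout. For $\beta>1$, memorization votes for the wrong label. On Signal examples only the true coefficient $s$ can outvote it, and this is what eventually drives $s$ upward.

### 4.3 What the Noise Regime Controls

Generalization also requires $\|w\|$ to be small compared with $s$. Put

$$\Phi(w)=\langle w,\mu\rangle_+,\qquad\Lambda_t(w)=\mathbb E_{P_t}\big[(m_w)_-\mathbf 1\{S\not\subseteq V\}\big].$$

The quantity $\Lambda_t(w)$ is at most the Noise part of the loss at rate $t$.

**Proposition 4.4 (Finite-Sample Regularization).** *Fix $\delta>0$ and a compact interval in $(0,1)$. W.h.p., for every $t$ in this interval and every $w$,*

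$$\|w\|\le\delta\,\Phi(w)+C_\delta\big(\|w\|_\infty+\Lambda_t(w)\big),\tag{2}$$

$$\|w\|_\infty\le2^k\rho_t\Phi(w)+C\Lambda_t(w)+o(\|w\|).\tag{3}$$

See Appendix D for the proof. This is a finite-sample form of the implicit regularizer: the Noise loss bounds the spurious weights, up to their overlap with $\mu$.

### 4.4 Optimal Mask Sampling

Let $\tau^*$ be the infimum of the times $\tau\ge1$ after which the test accuracy stays above $3/4$. Theorem 4.1 gives the following directly.

**Corollary 4.5 (Time-Optimal Window).** *Under (1), for every fixed window, $q^{-1}\log\tau^*$ converges in probability to*

$$\frac{(1-t_1)^k}{2\,(1-(1-t_1)^k)}.$$

*This limit is independent of $t_0$, strictly decreasing in $t_1$, and zero at $t_1=1$.*

The table evaluates the limit at $k=6$ for schedules considered by Huang and Mirzasoleiman.

| Schedule | Role in their paper | $\lim q^{-1}\log\tau^*$ |
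|---|---|---|
| $t=1/7$ | signal-optimal rate | $0.329$ |
| $U[0,0.246]$ | signal-optimal window with $t_0=0$ | $0.113$ |
| $U[0.45,0.55]$ | window for language modeling | $0.0042$ |
| $U[0,1]$ | untuned baseline | $0$ |

In this regime, more frequent Signal does not shorten training. The time is spent waiting for masks on which memorization fails.

## 5 A Threshold for Sampled Masks

One might suspect that the delay comes from the small gradients of the logistic loss, and that larger steps would remove it. We now show that the same threshold governs the number of masks that must be seen.

**Theorem 5.1 (Number of Masks).** *Assume (1), let $t_1<1$, and fix $\varepsilon>0$. Draw $M$ independent examples from $P$, with signed features $u_1,\dots,u_M$. Let $\hat L(\theta)=M^{-1}\sum_j\ell(\langle\theta,u_j\rangle)$.*

*(i) If $M\le e^{\Gamma-\varepsilon q}$, then w.h.p. $\mu$ classifies all $M$ examples correctly, so $\inf\hat L=0$. Moreover, every $\theta=\sum_j\alpha_ju_j$ with $\alpha_j\ge0$ satisfies $|\theta_S|\le Cq^{-1/2}\|\theta\|$ and has test error at least a constant $c_k>0$.*

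*(ii) If $M\ge e^{\Gamma+\varepsilon q}$, then w.h.p. the Noise part of $\hat L$ tends to infinity as $\|w\|\to\infty$. Every sequence along which $\hat L$ tends to its infimum eventually has test accuracy exactly $1$.*

The proof is in Appendix F. Part (i) covers SGD from zero with arbitrary nonnegative, possibly adaptive, scalar step sizes. It also covers momentum, gradient normalization, decoupled weight decay, and the ridge-regularized and maximum-margin solutions. It does not cover coordinatewise methods such as Adam.

**Remark 5.2 (Both Masking and Cross-Entropy Are Needed).** Without masking, gradient flow stays in the span of $N$ feature vectors. With masking and the squared loss, $\theta_\tau$ is linear in the $N$ labels. In both cases, at any deterministic time, $\theta_\tau$ lies in a subspace of dimension at most $N$ determined by the inputs alone. By symmetry, the projection of $e_S$ onto this subspace has expected squared length at most $1/q$. This standard dimension argument gives $|\theta_S|=o(\|\theta\|)$ w.h.p., and hence constant test error as in Appendix F. So the two losses behave differently on finite data, although both have a Signal–Noise decomposition.

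## 6 Conclusion and Limitation

For frozen degree-$k$ features under (1), masking and cross-entropy turn a model that would not generalize into one that groks. For windows with $t_1<1$, we determined the logarithm of the delay up to a factor $1+o(1)$. Among fixed windows, only a larger top rate lowers its leading term.

The analysis uses fixed $k$, noiseless labels and separate readouts. It does not contradict the experiments of Huang and Mirzasoleiman, which use a Transformer with learned features and weight decay at $n=20$. It shows that the absence of grokking there cannot be deduced from the form of the objective alone. For $t_1=1$ we prove only $\log\tau^*=o(q)$. The exact order in that case, and the sharp threshold outside (1), remain open.

## A Auxiliary Estimates

Call a quantity *negligible* if it is smaller than every fixed power of $1/n$. By (1), $e^{-cq}$ is negligible. When a statement holds w.h.p. for every fixed tolerance, we let the tolerance tend to zero slowly to obtain its $o(\cdot)$ form.

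**Hypercontractivity.** We use the following facts (O'Donnell, 2014, Chapters 9 and 10). Let $F$ be a multilinear polynomial of degree at most $k$ in independent, finitely valued variables whose atoms have probability bounded below. Then

$$\|F\|_r\le C_r\|F\|_2\quad(r\ge2),\qquad\|F\|_2\le C\|F\|_1.\tag{4}$$

For uniform signs, also $\Pr[|F|>z\|F\|_2]\le Ce^{-cz^{2/k}}$.

Let $g_a$ have coordinates $y_ax_a^T$ for $T\ne S$, and coordinate $0$ at $S$. These vectors are independent and centered, with identity covariance on $e_S^\perp$. Fix $v\perp e_S$ with $\|v\|_\infty\le1$, and put $Z_b=\langle v,g_b\rangle/N$. Then $|Z_b|=|f_v(x_b)|/N\le q$ and $\|Z_b\|_2\le q/\sqrt D$. Since $k\ge2$ and $q\le n^{1/3}$, the tail bound gives

$$\Pr[|Z_b|>n^{-1/6}]\le e^{-c\sqrt n}.\tag{5}$$

Truncation at this level changes the means negligibly. Bernstein's inequality then gives, for a sum of at most $N$ such terms and $z\ge1$,

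$$\Pr\Big[\sum_bZ_b\le-z\Big]\le\exp\Big(-\frac{(z-1)^2}{2\|v\|^2/N+2n^{-1/6}z}\Big)+Ne^{-c\sqrt n}.\tag{6}$$

For $|A|\le k$, put $\mu_A=N^{-1}\sum_ay_ax_a^A$ and $\nu_A=N^{-1}\sum_ax_a^A$. The vectors $\mu$ and $\nu$ collect the coordinates with $|A|=k$. Note that $\mu_S=1$.

**Lemma A.1 (Typical Data).** *W.h.p., $\langle\mu,g_a\rangle=(1+o(1))q$ uniformly in $a$, $\|\mu\|^2=(1+o(1))q$, and*

$$\sum_{0<|A|<k}\nu_A^2+\sum_{|A|<k}\mu_A^2+\max_i\sum_{T\ni i,\,T\ne S}(\nu_T^2+\mu_T^2)=o(1).\tag{7}$$

*Proof.* We have $\langle\mu,g_a\rangle=(D-1)/N+\sum_{b\ne a}\langle g_a,g_b\rangle/N$. Condition on $x_a$, apply (6) with $v=\pm g_a$ and $z=\delta q$, and take a union bound over $a$. Averaging over $a$ gives the estimate of $\|\mu\|^2$.

Each sum of $\mu$-terms or $\nu$-terms in (7) is the squared norm of an average of $N$ independent centered sign vectors of dimension $d=O(n^{k-1})$. This norm has mean at most $\sqrt{d/N}$ and bounded differences $2\sqrt d/N$. By McDiarmid's inequality and a union bound, all the squared norms are $O(q\log n/n)$ w.h.p. ∎

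**Comparison with a single rate.** Fix $t\in[t_0,t_1]\cap(0,1)$. If $|t'-t|\le1/n$, then $P_{t'}\ge cP_t$ pointwise. Hence

$$P\ge(c/n)P_t.\tag{8}$$

**Gradient flow.** Convexity gives

$$\tfrac12\tfrac{d}{d\tau}\|\theta_\tau-v\|^2\le L(v)-L(\theta_\tau)\quad\text{for every }v.\tag{9}$$

It also implies that $\|\nabla L(\theta_\tau)\|$ is nonincreasing. Finally, $|\ell'|\le\ell$ gives $\|\nabla L\|\le\sqrt D\,L$. Together with $\frac d{d\tau}L=-\|\nabla L\|^2$, these three facts give, respectively,

$$L(\theta_\tau)\le L(v)+\frac{\|v\|^2}{2\tau},\qquad\|\nabla L(\theta_\tau)\|^2\le\frac{2L(\theta_{\tau/2})}\tau,\qquad L(\theta_\tau)\ge\frac1{2+D\tau}.\tag{10}$$

## B Proof of Proposition 4.2

Given $t$ and $V$, put $d_T=\mathbf 1\{T\subseteq V\}-\rho_t$ for $T\ne S$, and

$$Z_b(a,V)=\frac1N\sum_{T\ne S}g_{a,T}\,d_T\,g_{b,T}.$$

Then

$$m_\mu(a,V)=\mathbf 1\{S\subseteq V\}+\rho_t\langle\mu,g_a\rangle+\sum_{b=1}^NZ_b(a,V).$$

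Call $V$ *typical* if $\big||V|-(1-t)n\big|\le n^{3/4}$. This fails with probability at most $2e^{-2\sqrt n}$. For typical $V$, uniformly in $t$,

$$Z_a(a,V)=o(q),\qquad\|d\|^2=(\rho_t(1-\rho_t)+o(1))D.\tag{11}$$

On the event of Lemma A.1, a typical example with $m_\mu\le(1-\beta)\rho_tq$ must therefore satisfy $\sum_{b\ne a}Z_b\le-(\beta\rho_t-o(1))q$. Condition on $t,a,x_a,V$. By (6), this last inequality has probability at most

$$\exp\Big(-\frac{(\beta^2\rho_t^2-o(1))q}{2\rho_t(1-\rho_t)+o(1)}\Big)+Ne^{-c\sqrt n}\le e^{-\beta^2\Gamma+o(q)},$$

because $\rho_t\ge\rho>0$. This bounds the mean, over the data, of its $P$-probability. Markov's inequality with a factor $n=e^{o(q)}$ completes the proof. ∎

## C Proof of Proposition 4.3

Put $p=1-t$ and $\lambda=\beta/(1-\rho_t)$. The variables $\zeta_i=(\mathbf 1\{i\in V\}-p)/\sqrt{pt}$ are independent under $P_t$, with mean zero and variance one. Expand

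$$\mathbf 1\{T\subseteq V\}=\sum_{B\subseteq T}c_B\zeta^B,\qquad c_\emptyset=\rho_t,\qquad\sum_{\emptyset\ne B\subseteq T}c_B^2=\rho_t(1-\rho_t).$$

Define three vectors indexed by the pairs $(T,B)$ with $T\ne S$ and $B\subseteq T$:

$$\psi(a,V)_{T,B}=g_{a,T}\zeta^B,\qquad r^0_{T,B}=\mu_T\mathbf 1\{B=\emptyset\},\qquad r^1_{T,B}=\mu_Tc_B\mathbf 1\{B\ne\emptyset\}.$$

Then $\mathbb E_{P_t}\psi=r^0$ and $\langle\psi,r^1\rangle=\sum_bZ_b$, with $Z_b$ as in Appendix B.

### C.1 A Change of Measure

**Lemma C.1.** *W.h.p. there is a distribution $Q\le e^{\beta^2\Gamma_t+o(q)}P_t$ with $\|\mathbb E_Q\psi-(r^0-\lambda r^1)\|=o(1)$.*

*Proof.* Consider the signed weight and the shift that it produces,

$$W(a,V)=\prod_{b\ne a}\big(1-\lambda Z_b(a,V)\big),\qquad R=\mathbb E_{P_t}[(W-1)\psi].$$

Given $(x_a,V)$, the factors of $W$ are independent with mean one. Below, $\mathbb E$ without a subscript includes the data. Put $\sigma^2=\rho_t(1-\rho_t)(D-1)/N$.

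**Step 1: two exact moments.** Directly, $\mathbb E\|r^1\|^2=\sigma^2$. Given $(x_a,V)$, the mean of $(W-1)Z_b$ is $-\lambda\|d\|^2/N^2$ for $b\ne a$, and zero for $b=a$. Thus

$$\mathbb E\langle R,r^1\rangle=-\lambda\sigma^2(1-1/N).$$

**Step 2: the second moment of $R$.** Let primes refer to a second, independent example $(a',V')$ from the same data. Then $\mathbb E\|R\|^2=\mathbb E[(W-1)(W'-1)K]$, where $K=\langle\psi,\psi'\rangle$. We use the inequality $|(1+X/j)^j-1-X|\le X^2e^{|X|}$ for integers $j\ge1$.

*Case $a=a'$, of probability $1/N$.* Averaging over the other samples turns $(W-1)(W'-1)$ into

$$\Big(1+\frac X{N-1}\Big)^{N-1}-1,\qquad X=\frac{(N-1)\lambda^2\langle d,d'\rangle}{N^2}.$$

Also $K=\sum_{T\ne S}\prod_{i\in T}(1+\zeta_i\zeta_i')$, which we write as $(D-1)(1+Y)$. Both $X$ and $Y$ are centered functions of $n$ independent pairs of mask bits, with bounded differences $O(q/n)$ and $O(1/n)$. They are therefore subgaussian at scales $O(q/\sqrt n)$ and $O(1/\sqrt n)$. The contribution of this case is at most

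$$q\,\Big(|\mathbb E XY|+\mathbb E\big[X^2e^{|X|}|1+Y|\big]\Big)=O(q^3/n)=o(1).$$

*Case $a\ne a'$.* Put $Z=Z_{a'}(a,V)$, $Z'=Z_a(a',V')$, and

$$G=\sum_{T\ne S}g_{a,T}g_{a',T}d_Td_T',\qquad X=\frac{(N-2)\lambda^2G}{N^2}.$$

Averaging over the other $N-2$ samples turns $(W-1)(W'-1)$ into

$$(1-\lambda Z)(1-\lambda Z')\Big[\Big(1+\frac X{N-2}\Big)^{N-2}-1\Big]+\lambda^2ZZ'.\tag{12}$$

Apply (4) conditionally on $x_{a'},V,V'$. Every fixed $L^r$ norm of $Z$, $Z'$ and $X$ is $O(q/\sqrt D)$, and that of $K$ is $O(\sqrt D)$. By (5) and $|X|\le\lambda^2q$, every fixed moment of $e^{|X|}$ is bounded. By Hölder's inequality, (12) equals $X$ plus a remainder of $L^2$ norm $O(q^2/D)$.

After multiplication by $K$, the remainder contributes $O(q^2/\sqrt D)=o(1)$. Orthogonality gives

$$\mathbb E[GK]=\sum_{T\ne S}\sum_{B\subseteq T}\big(\mathbb E[d_T\zeta^B]\big)^2=(D-1)\rho_t(1-\rho_t),$$

so $\mathbb E[XK]=\lambda^2\sigma^2(1-2/N)$.

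Since $\sigma^2/N\to0$, the two cases give $\mathbb E\|R\|^2=\lambda^2\sigma^2+o(1)$. With Step 1,

$$\mathbb E\|R+\lambda r^1\|^2=o(1).\tag{13}$$

The same two formulas, with $K$ replaced by $1$, give

$$\mathbb E(\mathbb E_{P_t}W-1)^2=O(1/N+q/\sqrt D)=o(1/q).\tag{14}$$

**Step 3: truncation.** Let $\mathcal G$ be the event that $V$ is typical and $|Z_b|\le n^{-1/6}$ for all $b\ne a$. On $\mathcal G$ we have $W>0$. Since $\mathbb EW^2\le e^{\lambda^2q}$ and $\Pr[\mathcal G^c]\le e^{-c\sqrt n}$, the expectation $\mathbb E[|W|\mathbf 1_{\mathcal G^c}]$ is negligible.

Fix $\delta\in(0,1)$. Given $x_a$ and a typical $V$, Taylor expansion and (5) give

$$\mathbb E\big[(1-\lambda Z_b)^{1+\delta};\,|Z_b|\le n^{-1/6}\big]\le1+(1+o(1))\frac{\delta(1+\delta)\lambda^2\|d\|^2}{2N^2}+O(qe^{-c\sqrt n}).$$

By (11), $\lambda^2\|d\|^2/(2N)=\beta^2\Gamma_t+o(q)$. Multiplying over $b\neq a$ yields

$$\mathbb E[W^{1+\delta};\mathcal G]\le e^{\delta(1+\delta)\beta^2\Gamma_t+o(q)}.$$

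Consequently, the part of $\mathcal G$ on which $W>e^{(1+\delta)\beta^2\Gamma_t+\delta q}$ contributes at most $e^{-\delta^2q+o(q)}$ to $\mathbb EW$.

Set $W$ to zero on this part and on $\mathcal G^c$. Since $\|\psi\|=O(\sqrt D)$, w.h.p. this changes $\mathbb E_{P_t}W$ and $\mathbb E_{P_t}[W\psi]$ negligibly. Normalize the resulting weight to obtain $Q$. By (14), the normalizer is $1+o(q^{-1/2})$ w.h.p., while $\|r^0-\lambda r^1\|=O(\sqrt q)$. Now (13) gives the claimed mean. Letting $\delta\to0$ slowly gives the density bound. ∎

### C.2 Passing to Signal and Noise Examples

Let $|J|\le2k$ and $A\subseteq J$, and put $V^A=(V\setminus J)\cup A$. Expand $\mathbf 1\{T\subseteq V^A\}$ in the basis $\zeta^B$. The squares of its coefficients sum to at most one, and the coefficients equal $c_B$ when $T\cap J=\emptyset$. Hence $m_w(a,V^A)=\langle w',\psi(a,V)\rangle$ for a vector $w'$ with $\|w'\|\le\|w\|$.

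In $\langle w',r^0-\lambda r^1\rangle$, the coefficient of $w_T\mu_T$ is $\rho_t-\lambda\rho_t(1-\rho_t)=(1-\beta)\rho_t$ if $T\cap J=\emptyset$. Otherwise it is $O(1)$. By (7), $\sum_{T\cap J\ne\emptyset}|w_T\mu_T|=o(\|w\|)$. Thus, uniformly in $w,J,A$,

$$\mathbb E_Q\,m_w(a,V^A)=(1-\beta)\rho_t\langle w,\mu\rangle+o(\|w\|).\tag{15}$$

For $Q^{\rm sig}$, take the law of $(a,V^A)$ with $A=J=S$.

For $Q^{\rm noi}$, choose $T\ne S$ with $|w_T|=\|w\|_\infty$, and let $J=S\cup T$. Every $V^A$ with $A\subseteq T$ is a Noise mask. Inclusion–exclusion gives

$$\sum_{A\subseteq T}(-1)^{|T\setminus A|}m_w(a,V^A)=w_Tg_{a,T}.$$

Subtracting the smallest of these $2^k$ margins from each of them leaves the sum unchanged. So their average exceeds their minimum by at least $2^{-k}|w_T|$. Draw $(a,V)$ from $Q$, choose a minimizing $A$, and let $Q^{\rm noi}$ be the law of $(a,V^A)$. Then (15) gives the required mean.

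Any rule that changes $V$ only on the set $J$ multiplies a density bound relative to $P_t$ by at most $\min(p,t)^{-2k}$. Finally, (8) converts this to a bound relative to $P$. ∎

## D Proof of Proposition 4.4

All estimates in this appendix are deterministic given (7), and uniform for $t$ in the compact interval.

For (3), repeat Appendix C.2 with $\beta=0$ and $Q=P_t$. This needs no change of measure and gives $Q^{\rm noi}\le CP_t$. Therefore

$$C\Lambda_t(w)\ge-\mathbb E_{Q^{\rm noi}}m_w\ge2^{-k}\|w\|_\infty-\rho_t\Phi(w)-o(\|w\|).$$

We prove (2) in three steps.

**Step 1: coupling the masks of all samples.** Draw independent Bernoulli$(1-t)$ variables $v_{i,+},v_{i,-}$. Give sample $a$ the visible set $V_a=\{i:v_{i,x_{a,i}}=1\}$, which has the correct marginal law. Its masked input is $b\odot x_a+\xi$, where

$$b_i=\tfrac12(v_{i,+}+v_{i,-}),\qquad\xi_i=\tfrac12(v_{i,+}-v_{i,-}).$$

The $\xi_i$ are independent and symmetric. Write $f=f_w(\xi)$, and define

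$$F^\pm=\frac1N\sum_a(1\pm y_a)f_w(b\odot x_a+\xi)=\sum_Tw_T\sum_{A\subseteq T}(\nu_A\pm\mu_A)\,b^A\xi^{T\setminus A}.$$

We separate the terms according to $|A|$.

- The terms with $A=\emptyset$ sum to $(1+o(1))f$.
- The terms with $0<|A|<k$ have total $L^2$ norm $o(\|w\|)$. This follows from Cauchy–Schwarz over $A$, from (7), and from $\sum_A\mathbb E(\sum_{T\supseteq A}w_T\xi^{T\setminus A})^2\le2^k\|w\|^2$.
- The terms with $A=T$ have total mean $c^\pm=\rho_t\langle w,\nu\pm\mu\rangle$. By the Efron–Stein inequality and (7), the variance of their sum is at most $\sum_i(\sum_{T\ni i}|w_T||\nu_T\pm\mu_T|)^2=o(\|w\|^2)$.

Thus $\|F^\pm-f-c^\pm\|_2=o(\|w\|)$.

Let $\tilde\Lambda=\mathbb E_{P_t}(m_w)_-$. The sum $F^+$ contains only positively labeled samples, and $F^-$ only negatively labeled ones. So $\mathbb E(F^+)_-$ and $\mathbb E(F^-)_+$ are at most $2\tilde\Lambda$. Put $\bar c=(c^++c^-)/2$ and $\Phi=\Phi(w)$. Since $c^+-c^-\le2\Phi$,

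$$\mathbb E(|f+\bar c|-\Phi)_+\le4\tilde\Lambda+o(\|w\|).$$

Because $\mathbb Ef=0$, this implies $|\bar c|\le\Phi+4\tilde\Lambda+o(\|w\|)$. Hence

$$\Delta:=\mathbb E(|f|-2\Phi)_+\le8\tilde\Lambda+o(\|w\|).$$

Fix an integer $r\ge2$ and put $\gamma=1/(2r-1)$. Interpolation, (4) and Young's inequality give

$$\|f\|_r\le2\Phi+\Delta^\gamma\|f\|_{2r}^{1-\gamma}\le2\Phi+\|w\|+C_r\Delta.\tag{16}$$

**Step 2: small coefficients force growing moments.** We claim that

$$\|w\|\le Cr^{-1/2}\|f\|_r+C_r\|w\|_\infty,\tag{17}$$

with $C$ independent of $r$. Normalize $\|w\|=1$ and put $\alpha=2^{-k}/(4r)$. Let $H$ be the set of $i$ with $\sum_{T\ni i}w_T^2>\alpha$, so that $|H|\le k/\alpha$. If $\sum_{T\subseteq H}w_T^2\ge1/2$, then $\|w\|_\infty\ge1/C_r$ and we are done.

Otherwise choose a uniformly random $I\subseteq[n]\setminus H$. Each $T\not\subseteq H$ meets $I$ in exactly one point with probability at least $2^{-k}$. So some $I$ satisfies $\sum_{|T\cap I|=1}w_T^2\ge2r\alpha$. Each $i\in I$ accounts for at most $\alpha$ of this sum. We can therefore partition $I$ into $I_1,\dots,I_r$, each accounting for at least $\alpha$.

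Let $G_j$ be the sum of $w_T\xi^T$ over the sets $T$ that meet $I$ in a single point, lying in $I_j$. Let $G=\sum_jG_j$. For $|z|\le1$, the function $f_w(\xi_{I^c},z\xi_I)$ is an average of sign-flipped copies of $f$, so its $L^r$ norm is at most $\|f\|_r$. Its linear coefficient in $z$ is $G$. Interpolating at $k+1$ fixed values of $z$ gives $\|G\|_r\le C\|f\|_r$.

Flipping all signs in $I_j$ negates $G_j$ and preserves the other summands. Hence $\mathbb E|G|^r\ge2^{-r}\mathbb E(\sum_j|G_j|)^r$. By (4),

$$\|G\|_r\ge\tfrac12\sum_j\mathbb E|G_j|\ge cr\sqrt\alpha\ge c'\sqrt r.$$

This proves (17).

**Step 3: restriction to Noise.** Substitute (16) into (17) and take $r$ large enough to absorb the multiples of $\|w\|$. This proves (2) with $\tilde\Lambda$ in place of $\Lambda_t$.

For $i\in S$, let $w^{(i)}$ be $w$ with the coordinates $T\ni i$ set to zero. Then $m_{w^{(i)}}(a,V)=m_w(a,V\setminus\{i\})$, so $\tilde\Lambda(w^{(i)})\le\Lambda_t(w)/t$. By (7), $\Phi(w^{(i)})\le\Phi(w)+o(\|w\|)$. Every $T\ne S$ misses an element of $S$, so $\|w\|\le\sum_{i\in S}\|w^{(i)}\|$. Apply the inequality just proved to each $w^{(i)}$, with $\delta/(2k)$ in place of $\delta$, and sum. ∎

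## E Proof of Theorem 4.1

When $t_1<1$, put $h=\mu/(1-\rho)$ and $\phi(\kappa)=L(\kappa h)$. We first show that w.h.p., uniformly for $\kappa\in[0,1]$,

$$\phi(\kappa)\le\exp\big(-(2\kappa-\kappa^2)\Gamma+o(q)\big).\tag{18}$$

Fix a grid of $[0,1]$ with spacing $\delta$. For a grid point $\beta<1$, consider the examples with

$$1-\beta-\delta<\frac{m_\mu}{\rho_tq}\le1-\beta,$$

omitting the upper restriction when $\beta=0$. By Proposition 4.2 they have probability at most $e^{-\beta^2\Gamma+o(q)}$. Their loss is at most $e^{-2\kappa(1-\beta-\delta)\Gamma}$. The remaining examples have $m_\mu\le0$, probability at most $e^{-\Gamma+o(q)}$, and loss $O(D)$. Since $\beta^2+2\kappa(1-\beta)\ge2\kappa-\kappa^2$, summing and letting $\delta\to0$ proves (18).

### E.1 Fitting

By (10) and (18), $NL(\theta_\tau)\le o(1)+O(D/\tau)<\log2$ for $\tau\ge Cn^k$. For each $a$, Jensen's inequality over the mask gives

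$$\ell\big(\mathbb E[\rho_t]\,y_af_{\theta_\tau}(x_a)\big)\le NL(\theta_\tau)<\ell(0).$$

This proves (i).

### E.2 The Plateau

We show that the trajectory points along $\mu$. Fix a small $\eta>0$ and put $\kappa(\theta)=\langle\theta,h\rangle/\|h\|^2$.

**Lemma E.1.** *W.h.p., for all $\kappa\in(0,1]$ and all $\|\theta\|\le2\|h\|$, the inequality $L(\theta)\le\phi(\kappa)$ implies $\kappa(\theta)\ge(1-3\eta)\kappa$.*

*Proof.* *Case $\kappa\le\eta^2\rho/4$.* Put $\alpha=\kappa/(1-\rho)$, so that $\alpha q\le\eta^2\Gamma/2$. Let $F(z)=\mathbb E_t\,\ell(\rho_tz)$, a strictly decreasing function. Jensen's inequality gives $L(\theta)\ge F(\langle\theta,\mu\rangle)$. Since $\ell$ is 1-Lipschitz and $|m_\mu|\le D$, Proposition 4.2 gives

$$\phi(\kappa)\le F((1-\eta)\alpha q)+2\alpha De^{-\eta^2\Gamma+o(q)}\le F((1-2\eta)\alpha q).$$

The last step holds because the two values of $F$ differ by at least $\frac12\eta\rho\alpha q\,e^{-\alpha q}$. Hence $\langle\theta,\mu\rangle\ge(1-2\eta)\alpha q$. The claim follows from $\|\mu\|^2=(1+o(1))q$.

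*Case $\kappa>\eta^2\rho/4$.* Put $\hat\kappa=\kappa(\theta)_+$. We may assume $\hat\kappa\le1$. Since $\|\theta\|=O(\sqrt q)$, we have $\rho\langle w,\mu\rangle\le2\hat\kappa\Gamma+o(q)$. Use $Q^{\rm noi}$ from Proposition 4.3, with $t=t_1$ and a fixed $\beta\in[0,1]$. Jensen's inequality gives

$$L(\theta)\ge e^{-\beta^2\Gamma-o(q)}\,\ell\big(2(1-\beta)\hat\kappa\Gamma+o(q)\big).$$

Choose $\beta$ nearest to $\hat\kappa$ on an arbitrarily fine fixed grid. This yields $L(\theta)\ge e^{-(2\hat\kappa-\hat\kappa^2)\Gamma-o(q)}$. The function $2\kappa-\kappa^2$ is strictly increasing on $[0,1]$, so comparison with (18) gives $\hat\kappa\ge\kappa-o(1)$. ∎

Now let $0<\tau\le e^{\Gamma-\varepsilon q}$. By (10) and (18), $\phi(1)<L(\theta_\tau)<\phi(0)$. Let $\kappa_*\in(0,1)$ be the smallest solution of $\phi(\kappa_*)=L(\theta_\tau)$. By convexity, $\phi$ is nonincreasing on $[0,\kappa_*]$.

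For an integer $J$, put $\kappa_j=j\kappa_*/J$. Choose times $0=\tau_0\le\dots\le\tau_J=\tau$ with $L(\theta_{\tau_j})=\phi(\kappa_j)$, and put $E_j=\theta_{\tau_j}-\kappa_jh$.

By (9), the distance from the trajectory to $\kappa_jh$ is nonincreasing until time $\tau_j$. In particular $\|\theta_{\tau_j}\|\le2\|h\|$, so Lemma E.1 gives $\langle E_j,h\rangle\ge-3\eta\kappa_*\|h\|^2$. The same monotonicity for $\kappa_{j+1}h$ gives

$$\|E_{j+1}\|^2\le\Big\|E_j-\frac{\kappa_*}Jh\Big\|^2\le\|E_j\|^2+\Big(\frac{6\eta}J+\frac1{J^2}\Big)\|\kappa_*h\|^2.$$

Summing over $j$ and letting $J\to\infty$ yields

$$\|\theta_\tau-\kappa_*h\|^2\le6\eta\,\|\kappa_*h\|^2.\tag{19}$$

It remains to evaluate $\mu$ on test inputs. Let $g$ be the vector associated with a test input $x$, as in Appendix A. Then $x^Sf_\mu(x)=1+N^{-1}\sum_b\langle g,g_b\rangle$. For two independent test inputs, $\langle g,g'\rangle/D\to0$ in probability. Condition on these inputs and apply Lyapunov's central limit theorem over the data, using (4) for the fourth moments. The two margins, divided by $\sqrt q$, converge to independent standard Gaussians.

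Let $Y=x^Sf_\mu(x)/\|\mu\|$. For each $z$, it follows that the data-dependent probability $\Pr_x[Y\le z]$ has mean tending to the Gaussian value and variance tending to zero.

By (19), the test margin of $\theta_\tau/\|\kappa_*h\|$ is within $\sqrt{6\eta}$ of $Y$ in $L^2$. Therefore

$$\big|\mathrm{Acc}(\theta_\tau)-\Pr_x[Y>0]\big|\le\Pr_x[|Y|\le\eta^{1/3}]+6\eta^{1/3}=O(\eta^{1/3})+o(1).$$

This is uniform in $\tau$, and $\eta$ is arbitrary. Part (ii) follows.

### E.3 Generalization

Let $\tau\ge e^{\Gamma+\varepsilon q}$. Write $\theta=\theta_\tau=se_S+w$ and $\Phi=\Phi(w)$. We have

$$\dot s=\mathbb E_P\big[\mathbf 1\{S\subseteq V\}\,|\ell'(m_\theta)|\big]\ge0$$

at all times, so $s\ge0$. By (10) and (18),

$$L(\theta)\le L(\theta_{\tau/2})\le e^{-\Gamma+o(q)},\qquad\dot s\le\|\nabla L(\theta)\|\le e^{-\Gamma-\varepsilon q/2+o(q)}.\tag{20}$$

For $t_1=1$ these bounds hold with $\Gamma=0$, since $L\le\log2$ along the flow.

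**Step 1: Signal makes $s$ large.** Choose fixed $t\in[t_0,t_1]\cap(0,1)$ and $\beta>1$ with $\beta^2\Gamma_t\le\Gamma+\varepsilon q/8$. If $t_1<1$, take $t=t_1$ and $\beta$ close to one. If $t_1=1$, take $\beta=2$ and $t$ close to one.

Proposition 4.3 and (20) give $\mathbb E_{Q^{\rm sig}}|\ell'(m_\theta)|\le e^{-3\varepsilon q/8+o(q)}$. Hence

$$Q^{\rm sig}[m_\theta\le\varepsilon q/4]\le e^{-\varepsilon q/8+o(q)},$$

which is negligible. Since $m_\theta\ge-\sqrt D\|w\|$ always,

$$s+(1-\beta)\rho_t\langle w,\mu\rangle+o(\|w\|)=\mathbb E_{Q^{\rm sig}}m_\theta\ge\varepsilon q/5-o(\|w\|).$$

The same argument applies with $\beta=1$, which we use when $\langle w,\mu\rangle<0$. In both cases,

$$s\ge c_\varepsilon(q+\Phi)-o(\|w\|).\tag{21}$$

**Step 2: Noise makes $w$ small.** We claim that for every fixed $\delta>0$,

$$\|w\|\le3\delta\Phi+O_\delta(1).\tag{22}$$

Suppose first that $t_1<1$. By (8) and (20), $\Lambda_{t_1}(w)=o(1)$. For fixed $\beta<1$, Proposition 4.3 at rate $t_1$ gives

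$$\mathbb E_{Q^{\rm noi}}\,\ell(m_w)\le e^{-(1-\beta^2)\Gamma+o(q)}<\log2.$$

By Jensen's inequality $\mathbb E_{Q^{\rm noi}}m_w>0$, so $\|w\|_\infty\le2^k(1-\beta)\Phi+o(\|w\|)$. Substitute this into (2), and choose $\beta$ with $2^k(1-\beta)C_\delta\le\delta$. This gives (22).

Now suppose that $t_1=1$. Since $L(\theta)\le\log2$, every fixed compact interval of positive length in $(t_0,1)$ contains a rate with $\Lambda_t(w)=O(1)$. Apply (2) in one such interval. Then apply (3) in a second interval, so close to one that $2^k\rho_tC_\delta\le\delta$ throughout it. This again gives (22).

**Step 3: test error.** Since $\delta$ is arbitrary and $q\to\infty$, (21) and (22) give $\|w\|/s=o(1)$, uniformly in $\tau$. By Chebyshev's inequality, the test error is at most $\|w\|^2/s^2=o(1)$. ∎

## F Proof of Theorem 5.1

**Part (i).** Fix $\beta\in(0,1)$ with $\beta^2\Gamma\ge\Gamma-\varepsilon q/2$. By Proposition 4.2 and a union bound, w.h.p. $\langle\mu,u_j\rangle\ge(1-\beta)\rho q$ for all $j$. For $\theta=\sum_j\alpha_ju_j$ with $\alpha_j\ge0$,

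$$0\le\theta_S\le\sum_j\alpha_j\le\frac{\langle\theta,\mu\rangle}{(1-\beta)\rho q}\le\frac{C\|\theta\|}{\sqrt q}.$$

If $\theta=0$, the accuracy is zero. Otherwise let $Y=x^Sf_\theta(x)/\|\theta\|$. Then $\mathbb EY^2=1$ and $\mathbb EY=o(1)$, and (4) gives $\mathbb E|Y|\ge c$ with $c$ depending only on $k$. So $\mathbb EY_-\ge c/3$, and Cauchy–Schwarz gives $\Pr[Y<0]\ge c^2/9$.

**Part (ii).** We claim that w.h.p. every unit vector $w\perp e_S$ satisfies

$$P[S\not\subseteq V,\ m_w<0]\ge p_0:=e^{-\Gamma-\varepsilon q/2}.\tag{23}$$

Suppose that $w$ violates (23). By (8) and $|m_w|\le\sqrt D$, we have $\Lambda_{t_1}(w)=o(1)$. Proposition 4.4 then gives $\Phi(w)\ge c$.

Fix $\beta>1$ with $\beta^2\Gamma\le\Gamma+\varepsilon q/4$. Proposition 4.3 gives $\mathbb E_{Q^{\rm noi}}m_w\le-c'$, so $Q^{\rm noi}[m_w<0]\ge c'/\sqrt D$. By the density bound, the left side of (23) is at least $e^{-\Gamma-\varepsilon q/4-o(q)}$. This is a contradiction, which proves (23).

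The events in (23) form a class of VC dimension at most $D$. By the $\varepsilon$-net theorem (Blumer et al., 1989), an independent sample of size at least $Cp_0^{-1}(D\log(2/p_0)+\log n)$ meets every event of probability at least $p_0$ in such a class, except with probability $1/n$. Our $M$ exceeds this size. Thus every unit $w$ has negative margin on some sampled Noise example. By compactness of the unit sphere, the Noise part $\hat L_{\rm noi}(w)$ tends to infinity with $\|w\|$. W.h.p. the sample also contains a Signal example.

Write $\hat L=\hat L_{\rm noi}(w)+\hat L_{\rm sig}(s,w)$. Letting $s\to\infty$ shows that $\inf\hat L=\min_w\hat L_{\rm noi}$. Along any minimizing sequence, $w$ is therefore bounded and $\hat L_{\rm sig}\to0$, which forces $s\to\infty$. Once $s>\sum_T|w_T|$, every input is classified correctly. ∎
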